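# IMPROVED RATIOS AND NEARLY MATCHING LOWER BOUNDS FOR CONCAVE UTILITY MAXIMIZATION OVER 0-1 POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Gómez showed that, when both terms are non-negative, $c'x+g(d'x)$ can be maximized over the vertices of a polytope with ratio $1/2$ for monotone concave $g$, and with ratio $4/5$ for the square root. We improve both ratios on every 0-1 polytope in $\mathbb R^n$ with a linear optimization oracle. We assume that $d\ge0$, that $c'x\ge0$ on the polytope, and that $g$ is non-negative, non-decreasing and concave on $[0,\infty)$. If no edge turns on more than $r$ variables, then $n^t$ oracle calls, up to logarithmic factors, give the ratios $(1+\sigma)/2$ and $(4+4\sigma)/(5+2\sigma+\sigma^2)$, where $\sigma=\sqrt{t/(t+r)}$. For fixed $t$ and $r\ge2$, reducing the relative gap below $1-1/r$ times ours takes $\Omega(n^{t+1})$ calls. With no condition on the edges, the best worst-case ratios attainable with polynomially many calls are $1/2+\Theta(\sqrt{\log n/n})$ and $4/5+\Theta(\sqrt{\log n/n})$. Exceeding $4/5$ is $\mathcal{NP}$-hard if the vertices need not be binary, and takes exponentially many calls if $d$ may have a negative entry.

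**Keywords:** concave utility, 0-1 polytopes, linear optimization oracle, approximation ratio, query complexity, list decoding.

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be a nonempty rational polytope with vertex set $V_X$, and let $c,d$ be rational vectors. This paper is about the problem

$$\max_{x\in V_X} f(x):=c'x+g(d'x). \tag{1}$$

Atamtürk and Gómez (2017) solve the continuous relaxation of (1) and round along an edge of $X$. When both terms of $f$ are non-negative on $V_X$, they obtain the ratio $1/2$ for monotone concave $g$ and $4/5$ for $g(z)=\sqrt z$. To our knowledge these are still the best guarantees for general polytopes, and also for general 0-1 polytopes.

We show that the two constants cannot be raised for all polytopes unless $\mathcal P=\mathcal{NP}$, and that they can be raised for binary problems. Unless stated otherwise, we assume the following.

- **(A)** The function $g$ is concave, non-decreasing, non-negative and not identically zero on $[0,\infty)$, and $c'x\ge0$ on $V_X$.
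- **(B)** $V_X\subseteq\{0,1\}^n$ and $d\ge0$.

The polytope is accessed through an oracle that returns a vertex maximizing a given linear function, and we count the *calls* to it. Values of $g$ are taken to be exact (see Remark 4). We identify binary vectors with sets. We say that $X$ has *edge length at most* $r$, for an integer $r\ge1$, if $|y\setminus x|\le r$ for all adjacent vertices $x,y$.

For $0\le a<b$, let $\bar g_{a,b}$ be the affine function that agrees with $g$ at $a$ and $b$, and let $\bar g_{b,b}\equiv g(b)$. For $0\le\delta<1$ define

$$\gamma_g(\delta)=\sup\left\{\frac{g(z)-\bar g_{\delta b,b}(z)}{g(b)}:\ b>0,\ \delta b\le z\le b\right\}. \tag{2}$$

Our first result is a trade-off between calls and accuracy. Fix an integer $t\ge0$ and put $\delta=t/(t+r)$ and $\sigma=\sqrt\delta$. Let $U\ge2$ bound the absolute entries of $c$ and $d$ after scaling them to integers. On polytopes of edge length at most $r$, a deterministic algorithm with $O(n^t\log^2(nU))$ calls has ratio $1/(1+\gamma_g(\delta))$ (Proposition 6). This ratio is at least

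$$\frac{1+\sigma}{2}\quad\text{for every }g,\qquad\text{and equals}\quad\frac{4+4\sigma}{5+2\sigma+\sigma^2}\quad\text{for }g(z)=\sqrt z. \tag{3}$$

The choice $t=0$ recovers $1/2$ and $4/5$. Every $t\ge1$ is strictly better, and the ratios tend to one as $t/r$ grows. Conversely, fix $g$, $t$ and $r\ge2$. Any fixed ratio above $1/(1+(1-1/r)\gamma_g(\delta))$ requires $\Omega(n^{t+1})$ calls, even with randomization (Proposition 2). For infinitely many pairs $(t,r)$ the two ratios in (3) are exactly optimal. For instance, when $r=8$, a nearly linear number of calls gives $2/3$ and $12/13$, and any larger constant requires $\Omega(n^2)$ calls.

Our second result needs no condition on the edges. For each integer $1\le s\le n$, deterministic algorithms with $O(n2^s)$ calls attain

$$\frac12+\frac1{16}\sqrt{\frac sn}\quad\text{for every }g,\qquad\frac45+\frac19\sqrt{\frac sn}\quad\text{for }g(z)=\sqrt z \tag{4}$$

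(Propositions 9 and 10). No algorithm with $2^s$ calls adds $10\sqrt{s/n}$ to either constant in the worst case (Proposition 3). With polynomially many calls, the gain on arbitrary 0-1 polytopes therefore vanishes as $n$ grows, and its order is exactly $\sqrt{\log n/n}$.

The lower bounds have a counterpart outside the oracle model. For $t=1$, the ratios (3) exceed $1/2$ and $4/5$ by $\Theta(r^{-1/2})$. For each fixed $\eta\in(0,1/2)$, a gain of $r^{-1/2+\eta}$ is $\mathcal{NP}$-hard on a family of 0-1 polytopes over which linear optimization is polynomial (Proposition 4).

**Connections to budgeted optimization.** Stronger results are known for particular polytopes when $c,d\ge0$. If the exact-weight problem has a pseudo-polynomial algorithm, approximate Pareto sets give a fully polynomial scheme (Papadimitriou and Yannakakis 2000, Mittal and Schulz 2013). For matroids, one may guess $d'x$ approximately and apply the efficient schemes of Doron-Arad et al. (2026). We claim no improvement in those cases. These methods use structure that a linear oracle does not provide.

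Our first algorithm combines the edge rounding of Atamtürk and Gómez with enumeration of heavy elements (Sahni 1975). Such combinations are familiar in budgeted optimization (Ravi and Goemans 1996, Berger et al. 2011, Grandoni et al. 2014). Our contribution there is the ratio for every $g$ and $r$, and the proof that no oracle algorithm does much better. The algorithms behind (4) enumerate within blocks of logarithmic size, a device used by Halldórsson (2000) and Brieden et al. (2001). They also replace a submodular function by simpler lower estimates, in the spirit of Goemans et al. (2009).

Lee et al. (2008) hide a point between two symmetric layers to show that exact nonlinear optimization needs exponentially many linear oracle calls. Bruggmann and Zenklusen (2019) prove a lower bound in the same model for submodular maximization. Our instances widen the construction of Lee et al., and a majorization argument gives the estimates needed for approximation ratios. The use of list-decodable codes to pass from oracle bounds to computational hardness is due to Dobzinski and Vondrák (2012).

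Section 2 lists settings that satisfy our assumptions. Section 3 proves the lower bounds, and Section 4 presents the algorithms and their ratios. Section 5 implements the edge search with few calls, and Section 6 concludes.

## 2. Applications

### 2.1. Reliability, assortment and project duration

The models of Atamtürk and Gómez use positive multiples of $1-e^{-z}$, $z/(1+z)$ and $\sqrt{\xi+z}$ with $\xi\ge0$. Their variables are binary, and $d$ consists of negative log-probabilities, preference weights or variances. Thus (B) holds in all of them, and (A) holds whenever the linear term is non-negative. Our guarantees apply to these objectives over any 0-1 polytope with an algorithm for linear optimization. If solutions contain at most $k$ items, one may take $r=k$.

### 2.2. Selection with conflicts

If pairwise conflicts between items form a bipartite graph, then $X$ is its stable set polytope and linear optimization is a minimum cut computation. Edges can be long, since two stable sets are adjacent whenever their symmetric difference is connected (Chvátal 1975). The ratios (4), with $s=\lceil\log_2 n\rceil$, are then obtained from polynomially many minimum cuts.

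### 2.3. Systems with short exchanges

Suppose that every edge changes at most two variables, as in delta-matroid polytopes. Then $r=2$, and $t=1$ already gives ratios above $0.78$ and $0.97$ in (3).

## 3. Complexity

Two functions recur in this section. We write $\rho_0=4/5$ when $g(z)=\sqrt z$, and $\rho_0=1/2$ when $g(z)=\min\{z,1\}$. A randomized algorithm *has ratio* $\rho$ if, on every instance, it returns with probability at least $1/2$ a vertex whose value is at least $\rho$ times the optimum.

### 3.1. General polytopes

We first drop the requirement of binary vertices. The reduction uses circulations, whose hard vertex problems were studied by Boros et al. (2011).

**Proposition 1.** *Let $X\subseteq\mathbb R^n_+$ be given by linear inequalities, and let $c,d\ge0$. For $g(z)=\sqrt z$, it is $\mathcal{NP}$-hard to find a vertex whose value exceeds $4/5$ of the optimum. For $g(z)=\min\{z,1\}$, it is $\mathcal{NP}$-hard to attain the ratio $1/2+\epsilon$ for any rational $\epsilon\in(0,1/2]$.*

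*Proof.* Deciding whether a digraph has a simple directed cycle through two given arcs $e_1,e_2$ is $\mathcal{NP}$-complete. It is the directed two disjoint paths problem of Fortune et al. (1980), with two arcs added to close the cycle. Let $A$ be the arc set. We may assume that some cycle uses $e_1$.

Fix $\lambda\in(0,1/2]$. Let $P$ be the set of non-negative circulations with $(1-\lambda)x_{e_1}+\lambda x_{e_2}=1$. The extreme rays of the circulation cone are the simple cycles. Hence the vertices of $P$ are the suitably scaled simple cycles through $e_1$ or $e_2$, and their entries are at most $1/\lambda$. Let

$$X=\Big\{x\in P:\ \sum_{e\in A}x_e\le |A|/\lambda+1\Big\}.$$

Every vertex of $P$ satisfies the new inequality strictly. Each additional vertex of $X$ therefore lies on an unbounded edge of $P$, along which $x_{e_1}$ and $x_{e_2}$ are constant. It follows that on $V_X$ the pair $((1-\lambda)x_{e_1},\lambda x_{e_2})$ takes only the values $(1,0)$, $(0,1)$ and $(1-\lambda,\lambda)$. The last value occurs if and only if a simple cycle uses both arcs.

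Put $c'x=(1-\lambda)x_{e_1}$. For the square root, take $\lambda=1/4$ and $d'x=\lambda x_{e_2}$. The three objective values are $1$, $1$ and $5/4$. For $\min\{z,1\}$, take $\lambda=\epsilon$ and $d'x=x_{e_2}$. The values are $1$, $1$ and $2-\epsilon$, and $(1/2+\epsilon)(2-\epsilon)>1$. In both cases the assumed algorithm finds the third value whenever it occurs. □

### 3.2. Hiding a vertex

Fix integers $0\le t<m<k\le\nu$ and let $\lambda=(m-t)/(k-t)$. For $w\in\mathbb R^\nu$, let $W_j$ be the sum of its $j$ largest entries, and write $w(H)=\sum_{i\in H}w_i$. We say that $w$ *favors* a set $H$ of size $m$ if

$$w(H)>(1-\lambda)W_t+\lambda W_k.$$

**Lemma 1.** *Fix $w$ and order the coordinates so that $w_1\ge\dots\ge w_\nu$.*

*(a) If $w$ favors $H$, then $H$ contains more than $t$ of the first $k$ coordinates.*

*(b) If $\nu\ge11k$, then $w$ favors a uniformly random set of size $m$ with probability at most $2(ek/\nu)^{t+1}\le2\cdot4^{-(t+1)}$.*

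*Proof.* Let $p$ be the vector with $t$ ones, followed by $k-t$ entries $\lambda$, followed by zeros. Put $P_i=p_1+\dots+p_i$ and $h_i=|H\cap\{1,\dots,i\}|$. Since $P_\nu=h_\nu=m$, summation by parts gives

$$(1-\lambda)W_t+\lambda W_k-w(H)=\sum_{i<\nu}(w_i-w_{i+1})(P_i-h_i).$$

If $w$ favors $H$, then $h_i>P_i$ for some $i$. We have $P_i=i$ for $i\le t$ and $P_i=m$ for $i\ge k$. Thus $t<i<k$ and $h_i>t$, which proves (a).

As $p$ is non-increasing, $P_i\ge im/k$, and so $i<h_ik/m$. Hence, for some $h\in\{t+1,\dots,m\}$, the set $H$ contains at least $h$ of the first $\lfloor hk/m\rfloor$ coordinates. A random $H$ contains a given set of size $h$ with probability at most $(m/\nu)^h$. The probability in (b) is therefore at most

$$\sum_{h=t+1}^m\binom{\lfloor hk/m\rfloor}{h}\Big(\frac m\nu\Big)^h\le\sum_{h>t}\Big(\frac{ek}{\nu}\Big)^h\le2\Big(\frac{ek}{\nu}\Big)^{t+1}.\qquad\square$$

**Lemma 2.** *Let $V_0\subseteq\{0,1\}^n$ be nonempty, and let $H$ be a random binary point outside $V_0$. Suppose that, for every fixed $w$, the event $w(H)>\max_{x\in V_0}w'x$ has probability at most $\beta$. Consider an algorithm that learns about $H$ only through at most $N$ calls. For some $H$ and some oracle for $\operatorname{conv}(V_0\cup\{H\})$, it returns $H$ with probability at most $(N+1)\beta$.*

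*Proof.* Fix an oracle for $V_0$, and let the oracle for $V_0\cup\{H\}$ give the same answer unless $H$ is strictly better. Fix the random bits and run the algorithm on $V_0$ for at most $N$ calls. Record its queries. If it returns a binary vector $\bar x$, also record $2\bar x-\mathbf 1$, whose unique binary maximizer is $\bar x$.

The recorded vectors do not depend on $H$. Unless $H$ is strictly better than all of $V_0$ for one of them, the run on $V_0\cup\{H\}$ is identical and does not return $H$. A union bound and averaging over $H$ finish the proof. □

### 3.3. Polytopes with short edges

**Proposition 2.** *Fix $g$ as in (A) and integers $t\ge0$, $r\ge2$. Let $\delta=t/(t+r)$, and fix $\rho>1/(1+(1-1/r)\gamma_g(\delta))$. Every randomized algorithm with ratio $\rho$ on the instances satisfying (A) and (B) with edge length at most $r$ needs $\Omega(n^{t+1})$ calls. The entries of $c$ and $d$ can be taken from a finite set independent of $n$.*

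*Proof.* If $\gamma_g(\delta)=0$, then $\rho>1$ and there is nothing to prove. Otherwise let $k=t+r$, and for $\tau>0$ put

$$G(\mu)=\frac{g(\mu\tau)-\bar g_{t\tau,k\tau}(\mu\tau)}{g(k\tau)},\qquad t\le\mu\le k.$$

This function is concave and vanishes at $t$ and $k$. By (2) and continuity, we can choose a rational $\tau$ and a point $\mu^*\in(t,k)$ with $G(\mu^*)>0$ and $\rho\,(1+(1-1/r)G(\mu^*))>1$.

Write $\mu^*=j+\theta$ with $j$ an integer and $0\le\theta<1$. Concavity gives

$$G(j)\ge\Big(1-\frac{\theta}{\mu^*-t}\Big)G(\mu^*),\qquad G(j+1)\ge\Big(1-\frac{1-\theta}{k-\mu^*}\Big)G(\mu^*).$$

The two numerators sum to $1$ and the two denominators sum to $r$, so one of the fractions is at most $1/r$. Hence there is an integer $m$ with $t<m<k$ and $\rho\,(1+G(m))>1$.

Use $n-1$ ordinary coordinates and one coordinate fixed at one, which carries a constant term of $c'x$ and is omitted from the notation. Let $V_0$ consist of all sets of size $t$ or $k$. Let $H$ be a uniformly random set of size $m$, and put $X=\operatorname{conv}(V_0\cup\{H\})$. Set

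$$d'x=\tau|x|,\qquad c'x=\alpha(k-|x|),\qquad\alpha=\frac{g(k\tau)-g(t\tau)}{r}.$$

Then (A) and (B) hold, and $f(x)=g(k\tau)(1+G(|x|))$. Thus $H$ is the only vertex that attains the ratio $\rho$. This remains true when $\alpha$ is replaced by a sufficiently close non-negative rational. If $w(H)>\max\{W_t,W_k\}$, then $w$ favors $H$. Lemmas 1 and 2 now give the bound $\Omega(n^{t+1})$.

It remains to check the edge length. Let $x,y\in V_0$ be adjacent. If they are nested, they differ in $r$ elements. Otherwise take $i\in x\setminus y$ and $j\in y\setminus x$. The vertices $x-i+j$ and $y+i-j$ have the same midpoint as $x$ and $y$. Adjacency then forces $y=x-i+j$.

Now let $H$ and $y\in V_0$ be adjacent, and let $w$ be maximized over $V_X$ exactly at these two vertices. In particular, $y$ consists of $|y|$ largest entries of $w$.

Suppose that $|y|=k$. No element outside $y$ has positive weight, since otherwise $w(H)\le W_m<W_k=w(y)$. If $|H\cap y|\le t$, then a subset of $H$ of size $t$ containing $H\cap y$ has weight at least $w(H)$, and is a third maximizer. Hence $|H\cap y|>t$, and both $|y\setminus H|$ and $|H\setminus y|$ are less than $r$.

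Suppose that $|y|=t$ and $|H\setminus y|\ge r$. Adding the $r$ heaviest elements of $H\setminus y$ to $y$ gives another vertex, so these elements have negative total weight. The remaining elements of $H\setminus y$ are then negative too. Therefore $w(y\setminus H)=w(H\setminus y)<0$. So $y$ contains a negative element, and every element outside $y$ is negative. This gives $w(H)\le W_m<W_t=w(y)$, a contradiction. Thus $|y\setminus H|<|H\setminus y|<r$ when $|y|=t$. □

*Remark 1.* The factor $1-1/r$ comes only from rounding $\mu^*$. For $t\ge1$, the proofs of Propositions 7 and 8 show that the supremum (2) is attained at $\mu^*=\sqrt{tk}$ for $\min\{z,1\}$, and at $\mu^*=(\sqrt t+\sqrt k)^2/4$ for the square root. When these numbers are integers, every constant ratio above (3) requires $\Omega(n^{t+1})$ calls. This happens, for example, when $t=1$ and $r+1$ is an odd square.

*Remark 2.* The condition $d\ge0$ cannot be weakened to $d'x\ge0$ on $V_X$. In the construction above, take $r=4$, $k=\lfloor(n-1)/11\rfloor$, $t=k-4$ and $m=t+1$. Put $c'x=(k-|x|)/4$ and $d'x=(|x|-t)/4$. The only negative entry of $d$ is on the fixed coordinate. For the square root, $f=1$ on $V_0$ and $f(H)=5/4$. By Lemmas 1 and 2, any ratio above $4/5$ requires $2^{\Omega(n)}$ calls.

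### 3.4. Arbitrary 0-1 polytopes

The next instances also have $c\ge0$. Let $1\le t<k/4$ and $\sigma=\sqrt{t/k}$. Split the coordinates into two sides $I$ and $J$, each of size at least $k$. Let $V_0$ consist of the sets $x$ for which $(|x\cap I|,|x\cap J|)$ equals $(k,t)$ or $(t,k)$. Call a set *special* if this pair equals $(k+t-m,m)$. Let $c$ be $1/k$ on $I$ and zero on $J$, and let $d$ be $\tau$ on $J$ and zero on $I$. Here

$$m=\lceil k/4\rceil,\ \ \tau=1/k\quad\text{for }\sqrt z,\qquad\qquad m=\lceil\sigma k\rceil,\ \ \tau=1/m\quad\text{for }\min\{z,1\}.$$

In both cases $m$ and $k+t-m$ lie strictly between $t$ and $k$.

**Lemma 3.** *Let $H$ be special.*

*(a) Every $x\in V_0$ satisfies $f(x)<(\rho_0+\sigma)f(H)$.*

*(b) If $w(H)>\max_{x\in V_0}w'x$, then $w|_I$ favors $H\cap I$ or $w|_J$ favors $H\cap J$.*

*Proof.* For both functions, the two kinds of sets in $V_0$ have values at most $1+\sigma$ and $1+\sigma^2$. Since $t\ge1$, we have $f(H)\ge3/4+1/2$ for the square root and $f(H)\ge2-\sigma$ for $\min\{z,1\}$. As $0<\sigma<1/2$, we have $\frac45(1+\sigma)<\frac45+\sigma$ and $\frac{1+\sigma}{2-\sigma}<\frac12+\sigma$. This proves (a).

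Let $\lambda=(m-t)/(k-t)$. The corresponding parameter for $H\cap I$ is $1-\lambda$. If neither part of $H$ is favored, then, with superscripts indicating the side,

$$w(H)\le(1-\lambda)(W^I_k+W^J_t)+\lambda(W^I_t+W^J_k)\le\max_{x\in V_0}w'x.\qquad\square$$

**Proposition 3.** *Let $g$ be $\sqrt z$ or $\min\{z,1\}$, and let $s\ge1$ be an integer. No randomized algorithm with at most $2^s$ calls has ratio $\rho_0+10\sqrt{s/n}$ on all 0-1 polytopes in $\mathbb R^n$ with $c,d\ge0$.*

*Proof.* We may assume $s/n\le1/400$, as otherwise the ratio exceeds one. Take $k=\lfloor n/22\rfloor$ and $t=s+1$, with $|I|,|J|\ge11k$. Then $\sigma^2\le88s/n<1/4$. Add a uniformly random special set $H$ to $V_0$. By Lemma 3(a), the algorithm must return $H$. By Lemmas 1(b) and 3(b), Lemma 2 applies with $\beta=4^{-t}$. The success probability is thus at most $(2^s+1)4^{-s-1}<1/2$. □

We now replace the random special set by encodings of satisfying assignments.

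**Proposition 4.** *Let $g$ be $\sqrt z$ or $\min\{z,1\}$, and fix $\eta\in(0,1/2)$. To every Boolean formula $\varphi$ one can associate in polynomial time vectors $c,d\ge0$, an integer $r$, and a polynomial-time linear optimization algorithm for a 0-1 polytope $X_\varphi$ of edge length at most $r$, such that attaining the ratio $\rho_0+r^{-1/2+\eta}$ on these instances is $\mathcal{NP}$-hard.*

*Proof.* Fix an integer $M$ with $M+1>1/\eta$. Let $\varphi$ have $h$ variables, and put $k=h^{M+1}-1$, $t=Mh^2$ and $r=k+t$. Then $\sigma=O(k^{-1/2+1/(M+1)})$. After adding dummy variables, we may assume that $t<k/4$ and $\sigma\le r^{-1/2+\eta}$.

We use the code of Parvaresh and Vardy (2005), with the interpolation argument of Guruswami et al. (2009). Let $\mathbb F$ be the field of characteristic two with $k\le|\mathbb F|<2k$, and let $E\in\mathbb F[Y]$ be irreducible of degree $h$. Over finite fields of characteristic two, there are deterministic polynomial-time algorithms for constructing an irreducible polynomial of given degree (Shoup 1990) and for finding all roots of a polynomial (Berlekamp 1970).

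View a truth assignment as a polynomial $p\in\mathbb F[Y]$ of degree less than $h$ with coefficients in $\{0,1\}$. Put $p_i=p^{h^i}\bmod E$ for $0\le i<M$. For $j\le k$, let

$$H_j(p)=\{(a,p_0(a),\dots,p_{M-1}(a)):\ a\text{ is one of the first }j\text{ elements of }\mathbb F\}.$$

Let $I$ and $J$ be two copies of $\mathbb F^{M+1}$, which has polynomial size. The special set $H(p)$ consists of $H_{k+t-m}(p)$ in $I$ and $H_m(p)$ in $J$. Define

$$X_\varphi=\operatorname{conv}\big(V_0\cup\{H(p):p\text{ satisfies }\varphi\}\big).$$

Every vertex has $r$ elements, so the edge length is at most $r$. By Lemma 3(a), an algorithm with the stated ratio returns a special set if and only if $\varphi$ is satisfiable.

It remains to maximize a linear function $w$ over $X_\varphi$. The best point of $V_0$ is found by sorting. Suppose that $H(p)$ is strictly better. By Lemmas 3(b) and 1(a), on one of the two sides $H(p)$ contains more than $t$ points of the set $S$ of the $k$ heaviest coordinates. We show how to list all such $p$ for a given $S$.

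Since $|S|<h^{M+1}$, linear algebra gives a nonzero polynomial $Q(Y,Z_0,\dots,Z_{M-1})$ that vanishes on $S$ and has degree less than $h$ in each variable. The univariate polynomial $Q(Y,p_0(Y),\dots,p_{M-1}(Y))$ has degree at most $h-1+M(h-1)^2\le t$. It has more than $t$ roots, so it is zero. Reducing modulo $E$ shows that $p$ is a root, in the field $\mathbb F[Y]/(E)$, of

$$Q^*(Z)=Q(Y,Z,Z^h,\dots,Z^{h^{M-1}}).$$

Distinct monomials in $Z_0,\dots,Z_{M-1}$ become distinct powers of $Z$, and their coefficients have degree less than $\deg E$. Hence $Q^*$ is nonzero, and its degree is less than $h^M$. We compute its roots, keep those that are satisfying assignments, and compare the corresponding vertices with the best point of $V_0$. □

## 4. Approximation analysis

Section 4.1 describes the algorithm for (3), and Section 4.2 derives its ratio. Section 4.3 proves (4).

### 4.1. Approximation algorithm

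Number the coordinates so that $d_1\ge\dots\ge d_n$, and fix $t\ge0$. For a set $T$ with $|T|<t$, let $F_T=X\cap\{T\}$. For $|T|=t\ge1$, let

$$F_T=\{x\in X:\ x_i=1\text{ for }i\in T,\ \ x_i=0\text{ for }i\notin T\text{ with }i<\max T\}.$$

For $t=0$, let $F_\emptyset=X$. Each $F_T$ is a face of $X$. Every vertex belongs to one of these faces: take as $T$ its first $t$ elements, or all of its elements if it has fewer.

On each face we need an edge that is at least as good as every vertex. The existence of such an edge is Proposition 5 of Atamtürk and Gómez (2017). The following version, proved in Section 5, finds it without solving a nonlinear program.

**Proposition 5.** *Let $F$ be a nonempty face of $X$ obtained by fixing variables. With $O(\log^2(nU))$ calls one can find vertices $u,v$ of $F$, equal or adjacent, such that some point of the segment $[u,v]$ has value at least $\max_{x\in V_F}f(x)$.*

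---

**Algorithm 1** Edge rounding on the faces $F_T$.

**Input:** an oracle for $X$; the data $c,d,g$; an integer $t\ge0$.
**Output:** a vertex of $X$.

1. Sort the coordinates by non-increasing $d_i$.
2. For each $T$ with $|T|\le t$ and $F_T\ne\emptyset$, compute the vertices $u,v$ of Proposition 5 for $F_T$.
3. Return a computed vertex with the largest value of $f$.

---

The algorithm does not need to know $r$.

### 4.2. Approximation ratio

**Proposition 6.** *Assume (A) and (B), and let $X$ have edge length at most $r$. Algorithm 1 makes $O(n^t\log^2(nU))$ calls and has ratio $1/(1+\gamma_g(\delta))$, where $\delta=t/(t+r)$.*

*Proof.* There are $O(n^t)$ sets $T$, which gives the number of calls. Let $F_T$ contain an optimal vertex $x^*$. If $|T|<t$, the algorithm finds $x^*$. Otherwise let $u,v$ be the vertices computed on $F_T$, with $a=d'u\le b=d'v$. Let $\bar x\in[u,v]$ satisfy $f(\bar x)\ge f(x^*)$. If $a=b$, then $f$ is affine on the segment and one endpoint is optimal. So assume $a<b$.

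We claim that $a\ge\delta b$. This is clear for $t=0$. For $t\ge1$, put $\tau=d_{\max T}$. Since $u\supseteq T$ and $d\ge0$, we have $a\ge t\tau$. The set $v\setminus u$ has at most $r$ elements, and each has index above $\max T$. Hence $b-a\le r\tau$. It follows that $t(b-a)\le ra$, which is the claim.

By concavity, $\bar g_{a,b}\ge\bar g_{\delta b,b}$ on $[a,b]$. The affine function $c'x+\bar g_{a,b}(d'x)$ agrees with $f$ at $u$ and $v$. With $z=d'\bar x$, we obtain

$$f(x^*)\le\max\{f(u),f(v)\}+g(z)-\bar g_{a,b}(z)\le\max\{f(u),f(v)\}+\gamma_g(\delta)\,g(b).$$

Finally, $g(b)\le f(v)$ because $c'v\ge0$. □

We next evaluate $\gamma_g(\delta)$, writing $\sigma=\sqrt\delta$.

**Proposition 7** (General concave function)**.** *Every $g$ as in (A) satisfies $\gamma_g(\delta)\le(1-\sigma)/(1+\sigma)$, with equality for $\min\{z,1\}$. Hence the ratio in Proposition 6 is at least $(1+\sigma)/2$.*

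*Proof.* Let $z=\theta b$ with $\delta<\theta\le1$. We have $g(b)\ge g(z)$. Concavity and $g(0)\ge0$ give $g(\delta b)\ge(\delta/\theta)g(z)$. Therefore

$$\bar g_{\delta b,b}(z)=\frac{(1-\theta)g(\delta b)+(\theta-\delta)g(b)}{1-\delta}\ge\frac{\delta/\theta+\theta-2\delta}{1-\delta}\,g(z)\ge\frac{2\sigma}{1+\sigma}\,g(z),$$

where the last step uses $\delta/\theta+\theta\ge2\sigma$. The numerator in (2) is thus at most $\frac{1-\sigma}{1+\sigma}g(z)\le\frac{1-\sigma}{1+\sigma}g(b)$. For $\min\{z,1\}$, equality holds at $z=1$ and $b=1/\sigma$ if $\delta>0$, and in the limit $b\to\infty$ if $\delta=0$. □

**Proposition 8** (Square root)**.** *For $g(z)=\sqrt z$ we have $\gamma_g(\delta)=(1-\sigma)^2/(4+4\sigma)$. Hence the ratio in Proposition 6 is $(4+4\sigma)/(5+2\sigma+\sigma^2)$.*

*Proof.* For $0\le a\le z\le b$ with $b>0$,

$$\sqrt z-\bar g_{a,b}(z)=\frac{(\sqrt z-\sqrt a)(\sqrt b-\sqrt z)}{\sqrt a+\sqrt b}. \tag{5}$$

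The maximum is attained at $\sqrt z=(\sqrt a+\sqrt b)/2$. Substitute $a=\delta b$ and divide by $\sqrt b$. □

**Corollary 1.** *Assume (A), (B) and edge length at most $r$. Algorithm 1 has ratio $1-\epsilon$ with $t=\lceil r/(4\epsilon)\rceil$ for every $g$, and with $t=\lceil r/\sqrt{20\epsilon}\,\rceil$ for the square root. For $r\ge2$ and sufficiently small $\epsilon$, these exponents of $n$ are optimal up to absolute constant factors for $\min\{z,1\}$ and $\sqrt z$, respectively.*

*Proof.* We have $\sigma=(1+r/t)^{-1/2}\ge1-r/(2t)$. The ratios in (3) fall short of one by $(1-\sigma)/2$ and by at most $(1-\sigma)^2/5$. This proves the upper bounds.

For $t\ge r$ we have $1-\sigma\ge(1-\delta)/2\ge r/(4t)$. The two values of $\gamma_g(\delta)$ are then at least $r/(8t)$ and $r^2/(128t^2)$. Since $1-1/r\ge1/2$ and $\gamma_g(\delta)\le1$, Proposition 2 shows that ratio $1-\epsilon$ needs $\Omega(n^{t+1})$ calls whenever $\epsilon<\gamma_g(\delta)/3$. This allows $t=\Omega(r/\epsilon)$ and $t=\Omega(r/\sqrt\epsilon)$, respectively. □

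*Example: Multinomial logit.* Let $g(z)=z/(1+z)$, and put $\phi=(1+\delta b)^{-1/2}$ and $\psi=(1+b)^{-1/2}$. For fixed $b$, the largest quotient in (2) is $(\phi-\psi)^2/(1-\psi^2)$. Since $\phi-\psi\le\phi(1-\psi)$, it is at most $\min\{\phi^2,1-\psi\}$. Considering $b\ge\delta^{-2/3}$ and $b\le\delta^{-2/3}$ separately gives $\gamma_g(\delta)\le1-\Omega(\delta^{1/3})$. The choice $b=\delta^{-2/3}$ shows that this order is exact. The ratio in Proposition 6 is therefore $1/2+\Theta(\delta^{1/3})$ as $\delta\to0$.

### 4.3. Polytopes with long edges

When $r$ is of order $n$ and $t\ge1$ is fixed, the gain in (3) is $\Theta(n^{-1/2})$. We now obtain the further factor $\sqrt{\log n}$ that Proposition 3 leaves open.

**Proposition 9** (General concave function)**.** *Assume (A) and (B). Let $1\le s\le n$ be an integer and let $q=\lceil\sqrt{n/s}\,\rceil$. A deterministic algorithm with at most $q2^s+n+2$ calls has ratio*

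$$\frac{2q}{4q-1}\ge\frac12+\frac1{16}\sqrt{\frac sn}.$$

*Proof.* Add coordinates that are fixed at zero and have weight $d_i=0$ until there are $q^2s$ coordinates. Sort by non-increasing $d_i$. Cut the list into $qs$ *bins* of $q$ consecutive coordinates, and group the bins into $q$ *windows* of $s$ bins. Let $\hat d_i$ be the smallest weight in the bin of $i$.

Let $\mathcal W$ consist of the following vectors:

- the zero vector;
- the vector $g(d_i)e_i$ for each original coordinate $i$, where $e_i$ is the unit vector;
- for each union $Q$ of bins from a single window with $\hat d(Q)>0$, the vector $w^Q$ with entries $\hat d_i\,g(\hat d(Q))/\hat d(Q)$ on $Q$ and zero elsewhere.

The algorithm maximizes $(c+w)'x$ for every $w\in\mathcal W$, and also maximizes $d'x$. It returns the best vertex found, whose value we denote by $\hat f$.

Every $w\in\mathcal W$ satisfies $w'x\le g(d'x)$ for all binary $x$. This is immediate for the first two kinds. For the third, $g(z)/z$ is non-increasing, so $(w^Q)'x\le g(\hat d(Q\cap x))\le g(d'x)$.

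Let $S$ be an optimal vertex and put $z=d(S)$. If $z=0$, the call with $w=0$ returns a vertex of value at least $c(S)+g(0)$, which is optimal. Suppose that $z>0$. We claim that

$$w(S)\ge\frac{g(z)}{2q}\quad\text{for some }w\in\mathcal W. \tag{6}$$

Let $i$ be a heaviest element of $S$. If $d_i\ge z/(2q)$, then $g(d_i)e_i$ satisfies (6). So suppose that $d_i<z/(2q)$.

Let $\mu_j$ be the smallest weight in bin $j$, and let $j_0$ be the first bin that meets $S$. On passing from $d$ to $\hat d$, an element of $S$ in bin $j_0$ loses at most $d_i-\mu_{j_0}$. An element in a later bin $j$ loses at most $\mu_{j-1}-\mu_j$. Each bin has $q$ elements, so the losses telescope to at most $qd_i<z/2$. Thus $\hat d(S)>z/2$, and some window carries $\hat d$-weight $a\ge z/(2q)$ of $S$.

Let $Q$ be the union of the bins of this window that meet $S$. As $\hat d$ is constant on each bin, $\hat d(Q)\le qa$. Consequently

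$$w^Q(S)=a\,\frac{g(\hat d(Q))}{\hat d(Q)}\ge\frac{g(qa)}{q}\ge\frac{g(z/2)}{q}\ge\frac{g(z)}{2q},$$

which proves (6).

For the vector $w$ in (6), the maximizer $x$ of $(c+w)'x$ satisfies $f(x)\ge(c+w)'x\ge c(S)+g(z)/(2q)$. The maximizer of $d'x$ has value at least $g(z)$. Hence

$$f(S)=\Big(c(S)+\frac{g(z)}{2q}\Big)+\Big(1-\frac1{2q}\Big)g(z)\le\Big(2-\frac1{2q}\Big)\hat f.$$

Finally, $2q/(4q-1)\ge1/2+1/(8q)$ and $q\le2\sqrt{n/s}$. □

For the square root we use the classical secant underestimator (Falk and Soland 1969). The next lemma does not need (B).

**Lemma 4.** *Let $g$ be as in (A), and let $F$ be a nonempty polytope on which $c'x\ge0$ and $d'x\ge a\ge0$. Let the vertex $v$ maximize $d'x$ over $F$, and put $b=d'v$. Let the vertex $u$ maximize $c'x+\bar g_{a,b}(d'x)$ over $F$. Then $f(v)\ge g(b)$, and every $x\in F$ satisfies*

$$f(x)\le f(u)+g(d'x)-\bar g_{a,b}(d'x).$$

*Proof.* The first claim follows from $c'v\ge0$. By concavity, $f(u)\ge c'u+\bar g_{a,b}(d'u)\ge c'x+\bar g_{a,b}(d'x)$, which gives the second. □

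*Remark 3.* With $F=X$ and $a=0$, two calls give the ratio $1/(1+\gamma_g(0))$. Thus, under (A) and $d'x\ge0$, two linear optimizations already attain $1/2$ and $4/5$ on any polytope.

**Proposition 10** (Square root)**.** *Assume (A) and (B) with $g(z)=\sqrt z$. Let $1\le s\le n$ be an integer and let $q=\lceil n/s\rceil$. A deterministic algorithm with at most $q2^{s+1}$ calls has ratio*

$$\frac4{5-q^{-1/2}}\ge\frac45+\frac19\sqrt{\frac sn}.$$

*Proof.* Split the coordinates into $q$ blocks of size at most $s$. For each block $B$ and each $T\subseteq B$, consider the face whose vertices satisfy $x\cap B=T$. If it is nonempty, apply Lemma 4 to it with $a=d(T)$. Let $\hat f$ be the best value found.

Let $S$ be an optimal vertex and put $z=d(S)$. Some block $B$ has $a=d(S\cap B)\ge z/q$. Consider the face for $T=S\cap B$, which contains $S$. If $b=0$ on this face, then $u$ is optimal. Otherwise (5) gives

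$$\sqrt z-\bar g_{a,b}(z)\le(1-q^{-1/2})\,\frac{\sqrt z\,(\sqrt b-\sqrt z)}{\sqrt b}\le(1-q^{-1/2})\,\frac{\sqrt b}{4}.$$

By Lemma 4, $f(S)\le\big(1+(1-q^{-1/2})/4\big)\hat f$. The resulting ratio is at least $\frac45+\frac4{25}q^{-1/2}$, and $q\le2n/s$. □

**Corollary 2.** *Assume (A) and (B), and allow $n^\kappa$ calls for a fixed $\kappa\ge3$. The best possible ratio is $1/2+\Theta(\sqrt{\log n/n})$ in the worst case over $g$, and $4/5+\Theta(\sqrt{\log n/n})$ for the square root. This holds for both deterministic and randomized algorithms.*

*Proof.* Use Propositions 9 and 10 with $s=\lceil\log_2n\rceil$, and Proposition 3 with $s=\lceil\kappa\log_2n\rceil$. □

## 5. Implementation

This section proves Proposition 5. Scale $c$ and $d$ to integer vectors, and rescale the values and the argument of $g$ accordingly. This does not change $\gamma_g$.

A lexicographic sequence of linear objectives on $\{0,1\}^n$ can be merged into one by using sufficiently large multipliers. For rational objectives, these multipliers have polynomial encoding length. One call therefore suffices to optimize over a face obtained by fixing variables, or to find that it is empty. One call also suffices to optimize over the maximizers of another linear function on such a face.

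### 5.1. Lagrangian search

Two calls give the range of $d'x$ on $F$. For $z$ in this range, let

$$C(z)=\max\{c'x:\ x\in F,\ d'x=z\}.$$

We evaluate $C(z)$ by a search on a multiplier, as in Section 5.2 of Atamtürk and Gómez (2017). Put $D=\max\{1,\sum_id_i\}$ and $Y=1+\sum_i|c_i|$. A maximizer of $(c+yd)'x$ over $F$ minimizes $d'x$ when $y=-Y$, and maximizes $d'x$ when $y=Y$. Bisection on $[-Y,Y]$ maintains multipliers $y^-<y^+$ and corresponding maximizers $x^-,x^+$ with $d'x^-\le z\le d'x^+$. After $O(\log(nU))$ calls, $y^+-y^-<D^{-2}$.

The breakpoints of $y\mapsto\max_{x\in F}(c+yd)'x$ are fractions with denominators at most $D$. At most one of them lies in $[y^-,y^+]$, so $x^-$ and $x^+$ are optimal for a common multiplier $y_0$. If $d'x^-=d'x^+$, then $C(z)=c'x^-$. Otherwise

$$y_0=\frac{c'x^--c'x^+}{d'x^+-d'x^-},\qquad C(z)=(c+y_0d)'x^--y_0z.$$

The function $C+g$ is concave. Binary search on its successive differences finds its best integer argument $z^*$ with $O(\log(nU))$ evaluations, hence with $O(\log^2(nU))$ calls. Every vertex has an integer value of $d'x$, so

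$$C(z^*)+g(z^*)\ge\max_{x\in V_F}f(x). \tag{7}$$

### 5.2. Finding an edge

Because of ties, $x^-$ and $x^+$ need not be adjacent. We resolve this with a weighted Hamming distance. Merino and Mütze (2024) use related objectives to traverse the edges of 0-1 polytopes.

**Lemma 5.** *Let $x^-,x^+$ be vertices of a 0-1 polytope $F_0\subseteq\mathbb R^n$ with $d'x^-\le z\le d'x^+$. With $\lceil\log_2n\rceil$ linear optimizations over $F_0$, one can find vertices $u,v$ of $F_0$, equal or adjacent, with $d'u\le z\le d'v$.*

*Proof.* For $0\le j\le n$, let $p^j$ agree with $x^+$ on the first $j$ coordinates and with $x^-$ on the others. Let $x^j$ be the vertex of $F_0$ that minimizes $\sum_i2^i|x_i-p^j_i|$. This function is affine on the cube and takes distinct values at binary points. Hence $x^j$ is unique and is found by one optimization. We have $x^0=x^-$ and $x^n=x^+$, so bisection finds $j$ with $d'x^{j-1}\le z\le d'x^j$. Put $u=x^{j-1}$ and $v=x^j$.

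Suppose that $u\ne v$, and let $\phi(x)=\sum_{i\ne j}2^i|x_i-p^j_i|$. Each of $u,v$ is the unique minimizer of $\phi$ among the vertices that share its $j$-th coordinate. In particular $u_j\ne v_j$. Choose $\theta$ so that $\phi(x)+\theta x_j$ takes the same value at $u$ and $v$. These are then the only vertices of $F_0$ that minimize this affine function, so they are adjacent. □

*Proof of Proposition 5.* Compute $z^*$ and the corresponding vertices $x^-,x^+$ as in Section 5.1. If $d'x^-=d'x^+$, take $u=v=x^-$. Otherwise apply Lemma 5, with $z=z^*$, to the face $F_0$ of $F$ that maximizes $(c+y_0d)'x$. In both cases $[u,v]$ contains a point $\bar x$ with $d'\bar x=z^*$ and $c'\bar x=C(z^*)$. The claim follows from (7). □

*Remark 4.* The work between calls is polynomial. Algorithm 1 uses $g$ only to compare numbers $a+g(z)$ with $a$ and $z$ rational. For the square root, $\min\{z,1\}$ and $z/(1+z)$, such comparisons can be made exactly in polynomial time. The algorithms of Section 4.3 may pass irrational coefficients to the oracle. Rounding the vectors $w$, or the secant slopes, down with relative error $\epsilon$ keeps the lower estimates valid and costs at most a factor $1-\epsilon$ in the ratio.

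## 6. Conclusions

The ratios $1/2$ and $4/5$ are optimal for general polytopes unless $\mathcal P=\mathcal{NP}$. Under (A) and (B), both can be improved on every 0-1 polytope. In terms of the dimension, we determined the best improvement with polynomially many calls up to a constant factor. In terms of the edge length $r\ge2$, we determined the best relative gap with about $n^t$ calls up to a factor $1-1/r$ for every $g$. For $\sqrt z$ and $\min\{z,1\}$ the bounds meet for infinitely many pairs $(t,r)$.

Two questions remain open. The first is whether the factor $1-1/r$ can be closed for all pairs $(t,r)$. The second is whether Proposition 4 holds for 0-1 polytopes given by an explicit list of inequalities.
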